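# Multiclass Inference Offloading and DNF Learning in Time exp(n^{1/5+o(1)})

Claude

*Autonomous unpublished manuscript*

## Abstract

An edge device either classifies a sample with a small local model or pays to offload it, and it sees the correct label only when it offloads. Moothedath et al. (2026) learn the best two-threshold rule for two classes. They leave open an efficient treatment of $K$ classes, where every decision boundary must be learned. We show that this problem contains agnostic learning of conjunctions, and hence PAC learning of DNF formulas. The best published running time for learning polynomial-size DNF has been $\exp(\tilde O(n^{1/3}))$ since 2001. We lower the exponent to $1/5$. For any fixed threshold resolution, our policy reaches inverse-polynomial average regret in time $\exp(K^{1/5+o(1)})$, on i.i.d. samples and on buffered adversarial samples. Consequently, conjunctions are agnostically learnable, and polynomial-size DNF formulas are PAC learnable, in time $\exp(n^{1/5+o(1)})$ under every distribution. The main step constructs, from unlabelled samples alone, a small set of features whose span approximates every conjunction.

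## 1 Introduction

Hierarchical inference (HI) pairs a local deep learning model (LDL) on a device with a remote model (RDL) on a server. The device reads the softmax output of the LDL and either predicts a class or pays to consult the RDL. For a calibrated LDL, the best decision follows directly from the costs. For an uncalibrated LDL, the boundaries between decisions must be learned from offloaded samples.

With two classes there are two boundaries. The H2T2 policy of Moothedath et al. (2026) keeps one weight for each pair of thresholds. With $K$ classes there are about $K^2/2$ boundaries, and the same approach keeps $\exp(\Theta(K^2))$ weights. Those authors ask for a scalable replacement. The difficulty is computational, and we show that it coincides with one of the oldest problems in learning theory. We then give a faster algorithm for both.

### Related Works

Online HI with a single threshold was studied by Moothedath, Champati and Gross (2024) and Al-Atat et al. (2024). Chattopadhyay et al. (2025) obtain logarithmic regret when accuracy is monotone in confidence. We assume no relation between scores and labels.

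Klivans and Servedio (2004) learn polynomial-size DNF in time $\exp(\tilde O(n^{1/3}))$. Recent work still lists this as the best known bound (Chandrasekaran et al. 2026). For agnostic learning of conjunctions, polynomial regression takes time $\exp(\tilde O(\sqrt n))$ (Kalai et al. 2008). Diakonikolas, Kane and Ren (2025) and Chen, Patel and Servedio (2026) reduced this exponent to $1/3$. Linear classifiers over features chosen before seeing the data cannot beat $1/3$ for DNF (Razborov and Sherstov 2010).

Our features depend on the data, which connects the problem to set disjointness under product distributions. Its classical communication complexity is $\tilde\Theta(\sqrt n)$ (Babai, Frankl and Simon 1986), and its quantum complexity is $\tilde\Theta(n^{1/4})$ (Bottesch, Gavinsky and Klauck 2015). Converting a quantum protocol into a low-rank approximation in the usual way therefore stops at exponent $1/4$. We pass this point by using approximations that are accurate on average but may be very large on rare samples.

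Several of our tools adapt known ideas:

- The moment arguments follow the positivity and sifting method of Kelley and Meka (2023) and Kelley, Lovett and Meka (2024).
- Lemma 3 is a polynomial version of quantum walk search (Ambainis 2007; Magniez et al. 2011).
- Lemma 4 combines approximate inclusion–exclusion (Linial and Nisan 1990) with an expansion in the style of Whitney's (1932) broken circuits.
- Lemma 5 is a standard entropy increment argument; compare Raghavendra and Tan (2012).
- Lemma 7 is a counterpart of the $n^{1/4}$ upper bound of Bottesch et al. It uses only one marginal and has polylogarithmic dependence on the inverse error.

### Our Contributions

- We show that multiclass HI is at least as hard as agnostic learning of conjunctions (Theorem 1).
- From any list of unlabelled samples, we construct $\exp(n^{1/5+o(1)})$ features that approximate all conjunctions on that list (Theorem 2).
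- We use these features in an offloading policy (Theorem 3) and derive faster algorithms for conjunctions and DNF (Corollary 1).

| Problem | Earlier running time | This paper |
|---|---|---|
| $K$-class HI, fixed resolution | $\exp(O(K^2))$, by enumeration | $\exp(K^{1/5+o(1)})$ |
| Agnostic learning of conjunctions | $\exp(\tilde O(n^{1/3}))$ | $\exp(n^{1/5+o(1)})$ |
| PAC learning of polynomial-size DNF | $\exp(\tilde O(n^{1/3}))$ | $\exp(n^{1/5+o(1)})$ |

*Table 1: Running times at inverse-polynomial accuracy.*

All proofs are in the appendix.

## 2 Problem Setting

**Inference Task.** In round $t$, the LDL outputs a probability vector $f_t$ over the classes $1,\dots,K$. The label $y_t$ is the output of the RDL. It is revealed only if the sample is offloaded.

**Loss Function.** A matrix $C\in[0,1]^{K\times K}$ is given. Predicting class $a$ costs $C_{y_ta}$, and offloading costs $\beta_t\in[0,1]$. A randomised decision is a point of $\Delta=\{p\in\mathbb R_{\ge0}^K:\sum_ap_a\le1\}$, where the missing mass is the probability of offloading. Its expected loss is
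$$\beta_t+\langle v_t,p\rangle,\qquad v_t(a)=C_{y_ta}-\beta_t .$$

### Threshold-based Policies and Performance Metric

Treat offloading as action $0$. Put $s_0=0$ and $s_a=f^\top C_a$, where $C_a$ is column $a$ of $C$. Fix a grid of $Q\ge2$ real numbers.

A policy $\theta$ assigns a grid value $\theta_{ab}$ to each pair $0\le a<b\le K$. Action $a$ *beats* $b$ if $s_a-s_b\le\theta_{ab}$, and otherwise $b$ beats $a$. The policy predicts a class that beats every other action. If there is no such class, it offloads.

On a suitable grid, this family contains the two-threshold policies when $K=2$. Up to ties, it also contains the optimal rule for a calibrated LDL with fixed offloading cost $\beta$, namely $\theta_{0a}=-\beta$ and $\theta_{ab}=0$ for $a\ge1$.

Let $L_T$ be the learner's total loss and $\hat L_T(\theta)$ that of policy $\theta$. The regret is
$$R_T=\mathbb E\big[L_T-\min_\theta\hat L_T(\theta)\big].$$

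We consider two arrival models.

- *Stochastic:* the triples $(f_t,y_t,\beta_t)$ are i.i.d. from an unknown distribution.
- *Buffered:* the triples form an arbitrary fixed sequence. The device sees the vectors $f_t$ of a block of samples before deciding on those samples in order.

For $x,S\subseteq[n]$, write $G_S(x)=\mathbf 1[x\cap S=\emptyset]$. Every conjunction has this form, with $S$ its set of literals and $x$ the set of false literals.

Each decision region of a policy also has this form, with $n=KQ$. For class $a$, let $x_t^a$ be the set of pairs $(b,\vartheta)$ such that $b$ beats $a$ on $f_t$ at threshold $\vartheta$. Let $S^a$ be the set of pairs that $\theta$ selects. Then $\theta$ predicts $a$ exactly when $G_{S^a}(x_t^a)=1$.

## 3 Hardness Under an Uncalibrated Model

Conversely, every conjunction is a decision region. The following reduction is in the spirit of that of Kanade and Steinke (2014) for sleeping experts.

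**Theorem 1.** *Let $K\ge3$, let $C$ be the zero–one cost, let $\beta_t=1/2$, and let the grid contain $-1,0,1$. Any policy with regret at most $\varepsilon T$ in the stochastic model yields an agnostic learner for $\{G_S:S\subseteq[K-1]\}$. The learner uses $T$ examples, has expected excess error at most $2\varepsilon$, and has polynomial overhead in running time.*

**Remark 1.** Agnostic learning of conjunctions implies PAC learning of DNF (Kearns, Schapire and Sellie 1994). A policy whose horizon and running time are polynomial in $K$ and $1/\varepsilon$ would therefore refute the random $k$-SAT assumption of Daniely and Shalev-Shwartz (2016).

## 4 The HISF Policy

We call our policy HI with Score Features (HISF). For $n\ge2$ and $0<\varepsilon\le1/2$, let $\Lambda$ be the least power of two with
$$\Lambda\ge100\cdot2^{\sqrt{\log_2n}}\log_2(n/\varepsilon).$$

Let $\Omega$ be a list of $m$ subsets of $[n]$. Fix a universal machine whose programs can read $\Omega$, $n$ and $\varepsilon$. A program that prints a vector in $[0,1]^m$ defines a function on $\Omega$.

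**Definition 1.** A function on $\Omega$ has *complexity* $c$ if it is a linear combination of functions printed by programs of length at most $c$, with coefficients of total absolute value at most $2^c$.

Programs are a convenient way to index the features. The proof constructs the ones that are needed.

**Theorem 2.** *There is an absolute constant $a_0$ with the following property. Put*
$$c(n,\varepsilon)=\lceil n^{1/5}\Lambda^{a_0}\rceil=n^{1/5}\,2^{O(\sqrt{\log n})}\log^{O(1)}(2/\varepsilon).$$
*For every list $\Omega$ and every $S\subseteq[n]$, there is a function $\tilde G$ of complexity $c=c(n,\varepsilon)$ with*
$$\frac1m\sum_{x\in\Omega}|G_S(x)-\tilde G(x)|\le\varepsilon .$$
*The programs that it uses halt within $(m2^c)^{a_0}$ steps.*

The bound $c$ does not depend on $m$, so the list can be much longer than the number of features.

**Algorithm.** Given $\varepsilon$, set
$$c=c\big(KQ,\ \varepsilon^2/(2K^2)\big),\qquad D=K2^{c+1},\qquad m=\lceil8K^32^{3c}/\varepsilon^4\rceil .$$

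> **Algorithm 1: one block of HISF.** The input is $f_1,\dots,f_m$.
>
> 1. For each class $a$, run all programs of length at most $c$ on $(x_t^a)_{t\le m}$, with the time limit of Theorem 2. Collect the valid outputs into vectors $\Phi_t\in[0,1]^D$, padding with zeros.
> 2. Set $W=0\in\mathbb R^{K\times D}$ and $\eta=2^c/\sqrt{Dm}$.
> 3. For $t=1,\dots,m$:
>    - Let $p_t$ be the Euclidean projection of $W\Phi_t$ onto $\Delta$, and put $d_t=W\Phi_t-p_t$.
>    - Output $p_t$ and receive $u_t\in[-1,1]^K$.
>    - Put $\tilde u_t=u_t+\lambda d_t$, with the least $\lambda\ge0$ such that $\langle\tilde u_t,d_t\rangle\ge0$.
>    - Update $W\leftarrow W-\eta\,\tilde u_t\Phi_t^\top$.

Step 3 is online gradient descent (Zinkevich 2003) with the constraint reduction of Cutkosky (2020).

In the buffered model, HISF runs Algorithm 1 on each block. In each round, with probability $\varepsilon$, it offloads and sets $u_t=v_t$. Otherwise it follows $p_t$ and sets $u_t=0$. It offloads an incomplete last block.

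In the stochastic model, HISF offloads and stores the first $m-1$ samples. It inserts each later sample into the stored list at a uniformly random position $\tau$. It then runs Algorithm 1 with $u_t=v_t$ for $t<\tau$, and follows $p_\tau$.

**Regret analysis.** Let $p_t^\theta\in\Delta$ be the decision of policy $\theta$ in round $t$.

**Lemma 1.** *For all inputs and all $\theta$, Algorithm 1 satisfies $\sum_{t\le m}\langle u_t,p_t-p_t^\theta\rangle\le\varepsilon^2m$.*

**Theorem 3.** *In both arrival models, HISF takes time $m^{O(1)}$ per sample and satisfies*
$$R_T\le2\varepsilon T+m+K\sqrt{T\ln Q},$$
*where*
$$\log m=(KQ)^{1/5}\,2^{O(\sqrt{\log KQ})}\log^{O(1)}(2/\varepsilon).$$

**Corollary 1.** *Under every distribution on $\{0,1\}^n$, and from random examples only:*

1. *Conjunctions are agnostically learnable to excess error $\varepsilon$ in time*
$$\exp\big(n^{1/5}2^{O(\sqrt{\log n})}\log^{O(1)}(2/\varepsilon)\big).$$
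2. *DNF formulas with $s$ terms are PAC learnable to error $\varepsilon$ in time*
$$\exp\big(n^{1/5}2^{O(\sqrt{\log n})}\log^{O(1)}(2s)\big)\cdot\mathrm{poly}(1/\varepsilon).$$

## 5 Approximating a Decision Region

We now state the three lemmas behind Theorem 2. Fix $\Omega$ and $S$, and write $G=G_S$. By padding, assume that $n$ is a power of $32$. Put
$$\ell=\log_2n,\qquad k_*=n^{1/5},\qquad\varepsilon_0=\varepsilon/n^{10}.$$
We write $X\lesssim Y$ for $X\le\Lambda^{O(1)}Y$, with an absolute exponent. We may assume that $n$ exceeds any fixed power of $\Lambda$, because otherwise a program can simply list $S$.

The analysis uses a dialogue between Alice, who holds $x\in\Omega$, and Bob, who holds $S$. Both know $\Omega$. Alice follows a fixed algorithm. Bob may be inefficient, since his messages will be written into the programs.

A *cell* is the set of $x$ that produce a given transcript. It can be computed from the transcript without knowing $S$. Within a cell, $\mu$ and $\mathbb E$ refer to the uniform distribution. A *container* is a subset of $[n]$ that can be computed from the transcript and a *name* of $\lesssim1$ bits. Complexity *given* a string means that programs may read that string for free.

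The dialogue produces two kinds of structure.

**Definition 2.** A *wide list* is a list of $M$ containers, each of size at most $w$, such that for some integer $k\le k_*$,
$$k\le M\lesssim k^2,\qquad M^2w\lesssim k^5 .$$
It is either Alice's, with names computed from $x$ and the transcript, or Bob's, and then the same throughout the cell. We say that $x$ *hits* the list if one of its containers meets $x\cap S$.

**Definition 3.** A *sparse system* on a cell has $J\lesssim1$ types and a set $\Gamma$ of *tags*, with $\ln|\Gamma|\lesssim1$. Each tag has one type. Each $x$ carries $M_i$ tags of type $i$, computed from $x$ and the transcript. Each tag $g$ of type $i$ has a set $S_g\subseteq S$ of size at most $\sigma_i$, and is *live* if $S_g\ne\emptyset$.

For $I\subseteq\Gamma$, let $E_I$ be the set of $x$ that carry all tags in $I$, and let
$$W_I=\{g:\mu(E_g\mid E_I)>2\mu(E_g)\}.$$
We require the following.

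- **(S1)** The expected number of live tags of type $i$ is at most $t_i$, where $t_i\ge2$, $\sigma_it_i\lesssim k_*$ and $M_i\sigma_it_i\lesssim k_*^3$.
- **(S2)** Suppose that $B\le k_*$ is a positive integer, $|I|\le B$ and $\mu(E_I)\ge e^{-B}$. Then all but an $e^{-B}$ fraction of the cell carry at most $12JBM_i/k_*$ tags of $W_I$ of each type $i$.

We say that $x$ *hits* the system if it carries a tag $g$ with $x\cap S_g\ne\emptyset$.

A cell is *negligible* if $\mathbb EG\le\varepsilon_0$. It is *resolved* if it has $\lesssim1$ wide lists and a sparse system such that every $x$ that meets $S$ hits one of them.

**Lemma 2.** *Starting from any cell, there is a dialogue of $\lesssim k_*$ bits that ends in a negligible or resolved cell with probability at least $1/2$.*

**Lemma 3.** *For each wide list there is a $[0,1]$-valued function $\psi$, of complexity $\lesssim k_*$ given the transcript, such that $\psi(x)\le2n^2\varepsilon_0$ whenever $x$ hits the list, and $\mathbb E[(1-\psi)G]\le2n^2\varepsilon_0$.*

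**Lemma 4.** *For each sparse system, the indicator of not hitting it is within $n\varepsilon_0$ in $L_1(\mu)$ of a function of complexity $\lesssim k_*$ given the transcript.*

## 6 Discussion: Scope of the Results

The bounds are asymptotic and their constants are large. HISF is not intended for deployment, and we report no experiments. Our adversarial guarantee needs buffering, which H2T2 does not. We do not know how to build the same features when adversarial scores arrive one at a time. We also do not claim that the exponent $1/5$ is optimal.

## 7 Conclusion

Learning the boundaries of a multiclass offloading rule is computationally tied to agnostic learning of conjunctions. This rules out a polynomial-time solution under a standard assumption. The local scores, which the device sees for free, nevertheless suffice to build features that solve both problems, and DNF learning, with exponent $1/5$.

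## Appendix: Proofs

### Tools

We use three standard facts about polynomials.

**(F1)** For $0<a\le1$ there is a polynomial $P$ of degree $O(a^{-1/2}\log(1/\varepsilon_0))$ that maps $[0,1]$ into $[0,1]$, has $P(0)=1$, and is at most $\varepsilon_0$ on $[a,1]$. Take $P(u)=T_d(1+a-u)^2/T_d(1+a)^2$, where $T_d$ is a Chebyshev polynomial. By the Markov brothers' inequality, its Lipschitz constant on $[0,1]$ is at most $2(\deg P)^2$. This is at most $n$ in every use below.

**(F2)** For integers $\rho,L\ge1$ there is a polynomial $P$ of degree at most $\min\{\rho,O(\sqrt{\rho L})\}$ with $P(0)=1$ and $P(1),\dots,P(\rho)\in[0,e^{-L}]$. This is the symmetrised small-error approximation of OR due to Buhrman et al. (1999).

**(F3)** A polynomial of degree $d$ that is bounded by $1$ on $[0,1]$, or on $\{0,\dots,d\}$, has coefficients of total absolute value at most $(d+1)(2d)^d$. This follows from Lagrange interpolation.

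Complexities add under products, up to logarithmic terms. Hence applying a polynomial as in (F3), of degree $d\le n$, multiplies complexity by $\lesssim d$. A string shared by all factors is paid for once.

**Lemma 5.** *Attach to each $x$ in a cell a distribution $p_x$ on a finite set $\Sigma$. Let $\pi_E$ be the average of $p_x$ over $E$. Starting from the whole cell, repeatedly split a part $X$ into $E$ and $X\setminus E$, where for some $B\ge0$,*
$$\mu(E\mid X)\ge e^{-B},\qquad\mathrm{KL}(\pi_E\|\pi_X)\ge\lambda(B+1).$$
*Call a final part* large *if its measure is at least $|\Sigma|^{-4/\lambda}$. Then the large parts have total measure at least $3/4$.*

*Proof.* Draw $x\sim\mu$ and a symbol from $p_x$. A split raises the entropy of the part of $x$ by at most $\mu(E)(B+1)$. It raises the mutual information between the part and the symbol by at least $\mu(E)\lambda(B+1)$. This information never exceeds $\ln|\Sigma|$, so the final entropy is at most $\ln|\Sigma|/\lambda$. Apply Markov's inequality to $\ln(1/\mu(\text{part of }x))$. ∎

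Let $\nu$ be a measure on $\Sigma$ and $A$ a function on $\Sigma^j$. For a tuple $I$ of length less than $j$, the *$L_a$-slice* $A_I$ is the function $s\mapsto\|A(I,s,\cdot)\|_a$. Norms are taken under products of $\nu$, and the norm of a scalar is its absolute value.

**Lemma 6.** *If $z\ge0$ and $\sum_sz(s)A_I(s)\le\kappa\|A_I\|_a$ for every slice, then $\sum_{I\in\Sigma^j}|A(I)|\,z^{\otimes j}(I)\le\kappa^j\|A\|_a$.*

*Proof.* We have $\|A_I\|_a=\|A(I,\cdot)\|_a$. Sum out the coordinates from last to first, losing a factor $\kappa$ each time. ∎

**Lemma 7.** *Let $\mathcal X\subseteq\Omega$ and $V\subseteq[n]$ be nonempty. There is a function $F:\mathcal X\to[0,1]$, of complexity $\lesssim1$ given descriptions of $\mathcal X$ and $V$, such that $F(x)\ge1/(4\sqrt{|V|})$ whenever $x\cap S\cap V\ne\emptyset$, and $\mathbb E_{\mathcal X}[FG]\le\varepsilon_0$.*

*Proof.* Intersect all sets with $V$. Norms in this proof are Euclidean. Put $\gamma=1/300$, $\rho=(1-\gamma)^2$ and $\kappa=(1-\gamma)^{-3}$, so that $\kappa^{65}\le2$. Choose $H=O(\log n)$ with $\rho^H\le1/(2\sqrt n)$. Let $p$ be the least even integer with $2^{-p}H\le\varepsilon_0$, and let $q=64p$.

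A *rounding* of a nonnegative unit vector $u$ is a vector $u'$ whose entries are positive multiples of $\gamma/(2n)$ and satisfy
$$(1-\gamma)u_e\le u'_e\le(1-\gamma)u_e+\gamma/n .$$
It has norm at most $1$.

*Step 1: one node.* Fix a rounded vector $h$ and a distribution $\omega$ on $\mathcal X$. A set $\mathcal D$ of rounded vectors *covers* $X\subseteq V$ if some distribution $\lambda$ on $\mathcal D$ satisfies
$$\rho\sum_u\lambda_uu_e\ge h_e\quad\text{for all }e\in X.\tag{1}$$
Otherwise the minimax theorem gives a *certificate* $y\ge0$, supported on $X$, with $\langle y,h\rangle=1$ and $\langle y,u\rangle\le1/\rho$ for all $u\in\mathcal D$. Note that $\|y\|\le600n$.

Suppose that $\mathcal D$ contains roundings of the normalised nonzero $L_2$-slices of a tensor $A$ of order $j$. Then Lemma 6 gives
$$|\langle A,y^{\otimes j}\rangle|\le\kappa^j\|A\|.\tag{2}$$

Put $\bar h=h/\|h\|^2$ and $R=(600n)^{2q}$. Start with $\mathcal D=\{h\}$, $A=0$ and $A'=0$. Repeat the following $R$ times.

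1. Choose a certificate $y_x$ for each uncovered $x$.
2. Add $\mathbb E_\omega y_x^{\otimes q}$ to $A$, and add $\mathbb E_\omega(y_x-\bar h)^{\otimes p}$ to $A'$. Covered sets contribute zero.
3. Add the rounded normalised slices of $A$ to $\mathcal D$.

Finally, add the rounded normalised slices of $A'$ to $\mathcal D$. Then $\ln|\mathcal D|\lesssim1$.

By (2), each repetition raises $\|A\|^2$ by at most $2\kappa^q\|A\|+R$. Also $\|A\|$ never decreases. At the end, therefore, $\|A\|^2\le2R\kappa^q\|A\|+R^2$, so $\|A\|\le3\kappa^qR$.

Any two certificates satisfy
$$\langle y,y'\rangle=\|\bar h\|^2+\langle y-\bar h,y'-\bar h\rangle,\qquad\|\bar h\|\ge1 .$$
Raise this identity to the power $q$ and sum over all weighted pairs of certificates. Each term of the binomial expansion becomes a nonnegative multiple of the squared norm of a tensor. Keeping only the term of order $p$ gives
$$\|A\|^2\ge\binom qp\|A'\|^2\ge64^p\|A'\|^2 .$$

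Suppose that the final $\mathcal D$ does not cover $S$, and let $z$ be a certificate for $S$. If $x\cap S=\emptyset$, then $\langle y_x-\bar h,z\rangle^p\ge1$. A set that is uncovered at the end was uncovered in all $R$ repetitions. As $p$ is even,
$$\omega\{x\text{ uncovered},\ x\cap S=\emptyset\}\le\frac{\langle A',z^{\otimes p}\rangle}{R}\le3\kappa^{p+q}8^{-p}\le2^{-p}.\tag{3}$$

*Step 2: a random walk.* Start at a node whose vector $h$ is a rounding of the uniform unit vector. At each node, proceed as follows.

- If $x$ is covered, draw $u$ from a distribution satisfying (1) for $x$, and move to the child $(\text{Alice},u)$.
- Otherwise, if $S$ is covered, do the same for $S$ and move to $(\text{Bob},u)$.
- Otherwise, stop with an alarm.

A child has vector $h=u$. At depth $H$ the walk stops without an alarm. Let $F(x)$ be the probability of an alarm.

The probability of reaching a node is a factor depending on $x$ times a factor depending on $S$. The same holds for the probability of an alarm there. Build the set $\mathcal D$ of each node by Step 1, from the root down, with $\omega$ proportional to the $x$-factor for reaching it. Discard nodes where this factor is identically zero. The tree does not depend on $S$ and has $\exp(\Lambda^{O(1)})$ nodes. Hence $F$ has complexity $\lesssim1$.

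By (3), the contribution of a node to $\mathbb E[FG]$ is at most $2^{-p}$ times the probability of reaching it. So $\mathbb E[FG]\le2^{-p}H\le\varepsilon_0$.

If $e\in x\cap S$, then (1) makes $\rho^{\mathrm{depth}}h_e$ a submartingale. It starts at no less than $(1-\gamma)/\sqrt{|V|}$. It ends at no more than $1$ after an alarm, and at no more than $\rho^H$ otherwise. Thus $F(x)\ge1/(4\sqrt{|V|})$. ∎

### Proof of Lemma 2

The dialogue has phases $N=n,\,n/32,\,n/32^2,\dots$, which continue while $N>k_*$. Each phase has a set $V$, determined by the transcript, with $|V|\le N$. Initially $V=[n]$. Put $k=N^{1/5}$.

In each phase Alice starts with the residual set $R(x)=x\cap V$, and there are $2\ell$ rounds. A round shrinks $R(x)$ and *defers* a small set of elements. The deferred elements form the set $V$ of the next phase.

**Step 1: Alice's containers.** At the start of a round, Alice announces $r=|R(x)|$. The round is skipped if $r=0$.

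The *kinds* are the powers of two $M$ with $M_0\le M\le k^3$, where $M_0=\Lambda^{42}$. A container of kind $M$ has size at most
$$w(M)=\max\{N/M^2,\ k^3/M\}.$$

Each element of $R(x)$ has a *level*, initially $\infty$. When a container $W$ of kind $M$ is offered, $x$ *adopts* it if $W$ contains at least $r/M$ elements of $R(x)$ of level greater than $M$. Those elements then receive level $M$. Thus $x$ adopts at most $M$ containers of kind $M$.

Let $\Sigma$ be the set of pairs (element of $V$, level). Let $p_x$ be uniform on the $r$ pairs that belong to $x$. For a tuple $I$ over $\Sigma$, let $E_I$ be the event that all its entries belong to $x$. Within a part of the cell, let $\pi$ be the average of $p_x$, and let $\pi_I$ be its average over $E_I$. Put
$$q=\Lambda^{30},\qquad\delta=\Lambda^{-152}.$$
Call $I$ *frequent* in a part if $E_I$ has relative measure at least $n^{-6q}$ there.

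We construct a partition in which every large part has the following two properties, for every frequent $I$ of length at most $q$.

- **(a)** The total variation distance between $\pi_I$ and $\pi$ is at most $\delta$.
- **(b)** For every level $M$, every kind $M'<M$, and every $W\subseteq V$ with $|W|\le w(M')$, we have $\pi_I(W\times\{M\})\le2/M'$.

To obtain (a), split along $E_I$ as long as it fails. By Pinsker's inequality, Lemma 5 applies with $1/\lambda\lesssim1$.

Property (b) can be tested by sorting the entries of $\pi_I$. If it fails in a large part, offer $W$ to the whole cell as a container of kind $M'$. Then recompute the partition from the beginning. At least a $1/M'$ fraction of $E_I$ adopts $W$, and this is at least an $\exp(-\Lambda^{O(1)})$ fraction of the cell. Each $x$ adopts at most $2k^3$ containers in total. So the process ends after $\exp(\Lambda^{O(1)})$ offers, and the index of an offer serves as its name.

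Alice announces her part if it is large. Otherwise she says so, and the round is skipped. If the announced part is negligible, Bob ends the dialogue. Assume from now on that $\mathbb EG>\varepsilon_0$ in this part.

**Step 2: Bob's containers.** Fix a level $M>k^2$, possibly $M=\infty$. Put
$$U=\{e:\pi(e,M)\ge1/(\Lambda N)\}.$$

*Claim. The set $S\cap U$ is contained in the union of:*

1. *$\lesssim k$ containers of total size at most $2N/\Lambda^3$;*
2. *at most $\ell+1$ wide lists belonging to Bob;*
3. *a set $S_M\subseteq S$ of size $\lesssim N/M$, which is empty if $M=\infty$.*

Identify $e\in U$ with $(e,M)\in\Sigma$. Put $s=\lceil\log_2(1/\varepsilon_0)\rceil$ and $p=2s\lceil\sqrt\ell\,\rceil$. Then
$$p\le\Lambda,\qquad2^p\le\Lambda^{4s},\qquad n^{2s}\le\Lambda^p .$$
Let $\nu=(1-\delta)\pi+\delta\cdot\mathrm{Unif}(\Sigma)$. Then $\nu\ge n^{-2}$ everywhere, and $\nu\ge1/(2\Lambda N)$ on $U$.

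For frequent $I$, call a symbol $\alpha$ a *spike* after $I$ if $\pi_I(\alpha)>(1+1/q)\nu(\alpha)$. By (a), the spikes have total $\pi_I$-mass at most $2(q+1)\delta\le4q\delta$.

For $I=(\alpha_1,\dots,\alpha_q)$, define
$$g(I)=\mathbb E\prod_{j\le q}\frac{p_x(\alpha_j)}{\nu(\alpha_j)}.$$
This is a probability density under $\nu^{\otimes q}$. For frequent $I$ it equals $\prod_j\pi_{I_{<j}}(\alpha_j)/\nu(\alpha_j)$. Let $g_1$ be its restriction to frequent tuples in which at most $s$ entries are spikes after their prefixes. Put $g_2=g-g_1$. Then
$$\|g_1\|_2^2\le\|g_1\|_\infty\le(1+1/q)^qn^{2s}\le n^{3s}.$$

For a $p$-subset $T$ of $[q]$, let $\mathcal P_T$ be the operator that takes the $\nu$-average in each coordinate outside $T$ and subtracts it in each coordinate of $T$. These are mutually orthogonal projections. So for some $T$, the function $h=\mathcal P_Tg_1$ has $\|h\|_2^2\le n^{3s}(p/q)^p$. Fix the first such $T$, and view $h$ as a function on $\Sigma^p$. Since $\|h\|_\infty\le2^pn^{3s}$,
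$$\|h\|_3\le n^{2s}(2p/q)^{p/3}\le\Lambda^{-8p}.\tag{4}$$

For each power of two $w\le N$, define the following *tests of size $w$*, taking all available elements when there are fewer than $w$.

- For each frequent $I$ of length less than $q$: the $w$ spikes in $U$ with the largest values of $\pi_I$.
- For each $L_3(\nu)$-slice of $h$: the $w$ elements of $U$ on which it is largest.

The tests do not depend on $S$ and have names of $\lesssim1$ bits. Define
$$\kappa(w)=\min\big\{M,\ \max\{\sqrt{N/w},\,k^3/w\}\big\},$$
$$b(w)=\frac N{w\kappa(w)}=\max\Big\{\frac N{wM},\ \min\{\sqrt{N/w},\,k^2\}\Big\},$$
$$\vartheta(w)=\begin{cases}\Lambda^{-38}/b(w),&w\le N/M_0^2,\\ \Lambda^4\sqrt{w/N},&w>N/M_0^2.\end{cases}$$

Bob starts with $Z=S\cap U$. While some test $W$ of size $w$ has $|Z\cap W|>\vartheta(w)|Z|$, he selects $W$ and deletes it from $Z$.

We show that $Z$ ends empty. Suppose not, and let $z$ be uniform on the final $Z$. Then $z(W)\le\vartheta(w)$ for every test. If $x\cap S=\emptyset$, then $p_x$ vanishes on $Z$. As $p$ is even,
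$$\mathbb EG\le\mathbb E\Big(\sum_\alpha z(\alpha)\frac{p_x(\alpha)}{\nu(\alpha)}-1\Big)^p=\langle h,z^{\otimes p}\rangle+\langle\mathcal P_Tg_2,z^{\otimes p}\rangle,\tag{5}$$
where the brackets denote plain sums over $\Sigma^p$.

*The first term of (5).* We have $b(w)\ge(N/w)^{2/5}$, so $\vartheta(w)\le\Lambda^4(w/N)^{1/3}$ for all $w$. Order $U$ by decreasing value of a slice $\phi$. An element with rank in $(w/2,w]$ has value at most $(4\Lambda N/w)^{1/3}\|\phi\|_3$. Summing over $w$ gives
$$\sum_\alpha z(\alpha)\phi(\alpha)\le(\ell+1)\Lambda^4(4\Lambda)^{1/3}\|\phi\|_3\le\Lambda^6\|\phi\|_3 .$$
By Lemma 6 and (4), the first term is at most $\Lambda^{-2p}$.

*The second term of (5).* Its absolute value is at most
$$\sum_Ig_2(I)\prod_{j\in T}(z+\nu)(\alpha_j)\prod_{j\notin T}\nu(\alpha_j).\tag{6}$$
Tuples that are not frequent contribute at most $|\Sigma|^q(2n^2)^qn^{-6q}\le n^{-q}$.

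Now fix a frequent prefix $I$, and let $X_w$ be its test of size $w$. Ordering the spikes by $\pi_I$ gives
$$\sum_{\alpha\text{ spike}}z(\alpha)\frac{\pi_I(\alpha)}{\nu(\alpha)}\le\sum_w\frac{4\Lambda N}{w}\,z(X_w)\,\pi_I(X_w).$$
Each summand on the right is at most $16\Lambda^{-37}$:

- If $w\le N/M_0^2$, there is a kind $M'<M$ with $\kappa(w)/2\le M'\le\kappa(w)$. It has $w(M')\ge w$, so (b) gives $\pi_I(X_w)\le4/\kappa(w)$. Also $z(X_w)\le\Lambda^{-38}w\kappa(w)/N$.
- If $w>N/M_0^2$, use $z(X_w)\le1$ and $\pi_I(X_w)\le4q\delta$.

Sum (6) one coordinate at a time, using the product formula for $g$. The spike choices in a coordinate have total weight at most $\Lambda^{-35}$. The other choices have total weight at most $2+1/q$ in $T$, and at most $1$ outside $T$. So the frequent tuples contribute at most
$$2^{p+1}\sum_{j>s}\binom qj\Lambda^{-35j}\le2^{p+1}\Lambda^{-5s}\le2\Lambda^{-s}.$$

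Thus (5) gives $\mathbb EG\le\Lambda^{-2p}+n^{-q}+2\Lambda^{-s}<\varepsilon_0$, a contradiction. So the selected tests cover $S\cap U$.

Each selection multiplies $|Z|$ by less than $1-\vartheta(w)$. Hence the selected tests satisfy $\sum\vartheta(w)\le1+\ln N\le\Lambda$. Sort them into three groups.

1. Those with $w>N/k^2$ number $\lesssim k$. Each has $w\le\vartheta(w)N/\Lambda^4$; when $w\le N/M_0^2$, this uses $b(w)=\sqrt{N/w}$. So their total size is at most $N/\Lambda^3$.
2. For each $w\le N/k^2$ with $b(w)=\min\{\sqrt{N/w},k^2\}$, there are at most $\Lambda^{39}b(w)$ tests of size $w$. Padded with empty sets, they form a wide list.
3. The remaining tests have $b(w)=N/(wM)$, so their total size is $\lesssim N/M$. Let $S_M$ be the part of $S$ that they contain.

This proves the claim.

**Step 3: the end of a round.** The following elements are deferred.

- Those in Alice's containers of kinds $M\le k$. She announces these containers.
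- Those in Bob's containers from item 1 of the claim, for each level. He announces these containers.
- For each kind $M>k^2$, those with $\chi_M(e)>\Lambda^3k^3/N$. Here $\chi_M(e)$ is the expected number of Alice's kind-$M$ containers that contain $e$, taken over the part announced in Step 1.

Since $\sum_e\chi_M(e)\le k^3$, each set of the third sort has size at most $N/\Lambda^3$. Delete its elements from $S_M$. Then
$$\sum_{e\in S_M}\chi_M(e)\lesssim k^3/M.\tag{7}$$
The round uses $\lesssim k$ bits and defers at most $N/\Lambda^2$ elements. For each kind $M$ with $k<M\le k^2$, Alice's containers, padded to length $M$, form a wide list.

Alice keeps in $R(x)$ only the elements $e$ whose level $M$ has $\pi(e,M)<1/(\Lambda N)$. In a large part, their expected fraction is at most $|\Sigma|/(\Lambda N)\le1/4$. The other parts have total measure at most $1/4$. So each round at least halves $\mathbb E|R(x)|$, where we count $R(x)$ as empty once the dialogue has ended.

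Consider an element of $x\cap S$ that leaves $R(x)$. One of the following holds: it is deferred; it lies in a wide list; or it lies both in $S_M$ and in a kind-$M$ container of $x$, for some kind $M>k^2$.

**Step 4: the end of the dialogue.** A phase defers at most $2\ell N/\Lambda^2\le N/32$ elements, as the next phase requires. If $R(x)$ is nonempty at the end of a phase, Alice declares failure. Over all phases this has probability at most $\ell/n$. After the last phase at most $k_*$ elements remain, and their singletons, padded to length $k_*$, form a wide list.

It remains to build the sparse system. There is one type for each round, each kind $M>k^2$ of that round, and each power of two $\sigma\le k^3/M$. Thus $J\lesssim1$.

A tag records a type, a position in Alice's padded list of kind-$M$ containers, and the name of the container $W$ at that position. Put $S_g=W\cap S_M$ if $\sigma/2<|W\cap S_M|\le\sigma$, and put $S_g=\emptyset$ otherwise. Skipped rounds have only empty containers. By Step 3, every $x$ that meets $S$ hits a wide list or this system.

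By (7), the expected number of live tags of a type is at most $t^0=\Lambda^{O(1)}k^3/(M\sigma)$, and $t^0\ge1$.

To obtain (S2), refine each cell once more. Let $p_x$ now choose a uniform type and then a uniform tag of $x$ of that type. Suppose that (S2) fails in a part for some $I$ and $B$. Let $\pi$ be the average of $p_x$ in that part, and put $\tau=6B/k_*$.

- If $\pi(W_I)>\tau$, split along $E=E_I$.
- Otherwise split along the set $E$ of violating $x$. Each of these has $p_x(W_I)>2\tau$.

In both cases $E$ has relative measure at least $e^{-B}$, and $\pi_E(W_I)\ge2\max\{\tau,\pi(W_I)\}$. Hence
$$\mathrm{KL}(\pi_E\|\pi)\ge(2\ln2-1)\tau\ge(B+1)/k_* .$$
So Lemma 5 applies with $\lambda=1/k_*$. Alice announces her part with $\lesssim k_*$ bits if it is large, and declares failure otherwise.

Finally, put $t=8Jt^0$ for each type. Then $\sigma t\lesssim k$ and $M\sigma t\lesssim k^3$. By Markov's inequality and a union bound over types, the final cell violates (S1) with probability at most $1/8$. The total failure probability is at most $\ell/n+1/4+1/8\le1/2$. ∎

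### Proof of Lemma 3

For $u\in[M]^k$, let $V_u$ be the union of the containers at the positions in $u$. Split the cell according to the names at those positions, and apply Lemma 7 to each piece. Take $F=0$ if $V_u$ is empty.

Put $H_u=1-P(F)$, where $P$ comes from (F1) with $a=1/(4\sqrt{\min\{kw,n\}})$. Then:

- $H_u$ takes values in $[0,1]$, and is at least $1/2$ if $V_u$ meets $x\cap S$;
- $\mathbb E[H_uG]\le n\varepsilon_0$;
- $H_u$ has complexity $\lesssim(kw)^{1/4}$ given the transcript, $u$, and the names at its positions.

Let $\phi(x)$ be the average of $H_u(x)$ over $u$. Then $\mathbb E[\phi G]\le n\varepsilon_0$. If $x$ hits the list, then
$$\phi(x)\ge\tfrac12\big(1-(1-1/M)^k\big)\ge k/(4M).$$

Work in $L_2([M]^k)$ with the uniform probability measure. Let $A$ be the Markov operator that resamples one random coordinate of $u$. It is self-adjoint, with eigenvalues $1-j/k$ for $0\le j\le k$, and only constants have eigenvalue $1$.

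Take $P_1$ and $P_2$ from (F1), with $a=1/k$ and $a=k/(4M)$ respectively. The operator $\Pi=P_1(1-A)$ fixes constants and has norm at most $\varepsilon_0$ on their orthogonal complement. For fixed $x$, let $\mathcal H$ be multiplication by $H_u(x)$. Define
$$X=\Pi\mathcal H\Pi,\qquad\psi(x)=\langle\mathbf 1,P_2(X)\mathbf 1\rangle .$$

Since $0\preceq X\preceq1$, we have $\psi(x)\in[0,1]$. Also $\|X\mathbf 1-\phi(x)\mathbf 1\|\le\varepsilon_0$. The spectral theorem and the Lipschitz bound in (F1) give
$$|\psi(x)-P_2(\phi(x))|\le n\varepsilon_0 .$$
Both error bounds of the lemma follow.

To bound the complexity, expand $P_1$ and $P_2$, and write each product of operators as an average over paths of the chain. A path has $\lesssim\sqrt{M/k}\cdot\sqrt k\lesssim k$ steps, and each step changes at most one position. So $\lesssim k$ bits describe the path and the names of all containers on it. For Alice's list, we sum over the possible names and multiply by the indicator that $x$ has them.

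Each path contributes a product of $\lesssim\sqrt{M/k}$ functions $H_u$. Given the path and the names, this product has complexity
$$\lesssim\sqrt{M/k}\,(kw)^{1/4}=(M^2w/k)^{1/4}\lesssim k .$$
By (F3), the logarithm of the total absolute value of the coefficients is also $\lesssim k$. ∎

### Proof of Lemma 4

Let $h_g(x)$ indicate that $x$ carries $g$ and meets $S_g$. Put
$$Y_i=\prod_{g\text{ live of type }i}(1-h_g/t_i).$$
Let $\Psi_i=P(1-Y_i)$, where $P$ comes from (F1) with $a=1/t_i$. Its degree is $d_i\lesssim\sqrt{t_i}$. Each $\Psi_i$ takes values in $[0,1]$, and $\Psi_1\cdots\Psi_J$ is pointwise within $\varepsilon_0$ of the indicator of no hit.

Order the types so that $d_1\le\dots\le d_J$, and put $L_i=2\Lambda Jd_i$. We show by induction that $\Psi_1\cdots\Psi_i$ is within $2i\varepsilon_0$ in $L_1$ of a sum
$$\sum_\iota c_\iota\,\mathbf 1_{E_{I_\iota}}\,\psi_\iota .\tag{8}$$
Here each $\psi_\iota$ is a product of $i$ functions with values in $[0,1]$ and complexity $\lesssim k_*$. Moreover $|I_\iota|\le L_1+\dots+L_i$, and
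$$\sum_\iota|c_\iota|\,\mu(E_{I_\iota})\le e^{\Lambda(d_1+\dots+d_i)},\qquad\sum_\iota|c_\iota|\le e^{\Lambda(d_1+\dots+d_i)}(|\Gamma|+1)^{L_1+\dots+L_i}.\tag{9}$$

The case $i=0$ is trivial. For step $i$, drop the subscripts on $d,L,t,M,\sigma$. Multiplying the previous sum by $\Psi_i$ does not increase its error. We now expand each product $\mathbf 1_{E_{I_0}}\Psi_i$ that results.

*Expansion.* By (F3), $\Psi_i$ is a combination of the powers $Y_i^j$ with $j\le d$, with coefficients of total absolute value at most $e^{(\Lambda-2)d}$. Each power equals $\prod_g(1-\theta h_g)$ for some $0\le\theta\le\min\{1,d/t\}$.

Order the live tags of type $i$. For any set $\mathcal A$ of them and any $I$ with $E_I\ne\emptyset$,
$$\prod_{g\in\mathcal A}(1-\theta h_g)=\prod_{g\in\mathcal A\cap W_I}(1-\theta h_g)\Bigg[1-\sum_{g\in\mathcal A\setminus W_I}\theta h_g\prod_{\substack{g'\in\mathcal A\setminus W_I\\ g'<g}}(1-\theta h_{g'})\Bigg].$$
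Apply this with $I=I_0$. Apply it again to each innermost product, with the chosen $g$ added to $I$, and continue to depth $L$. Terms with $E_I=\emptyset$ vanish.

A term at depth $j<L$ has the form
$$(-\theta)^j\,\mathbf 1_{E_{I_j}}\,h_{g_1}\cdots h_{g_j}\prod_{g\in\mathcal W}(1-\theta h_g),\tag{10}$$
where $g_1>\dots>g_j$, $I_j=I_0\cup\{g_1,\dots,g_j\}$, and
$$\mathcal W\subseteq W^*:=W_{I_0}\cup\dots\cup W_{I_j}.$$
A term at depth $L$ has absolute value at most $\theta^L\mathbf 1_{E_{I_L}}$.

Each chosen tag lies outside the current set $W_I$. Hence $\mu(E_{I_j})\le\mu(E_{I_0})\prod_{v\le j}2\mu(E_{g_v})$. By (S1), the terms at depth $j$ satisfy
$$\sum\theta^j\mu(E_{I_j})\le\mu(E_{I_0})\frac{(2d)^j}{j!}.$$
Summing over $j$ gives the first bound in (9), and counting sequences gives the second. Discard the terms at depth $L$. Since $(2d)^L/L!\le e^{-L}$, the total error from this is at most $e^{\Lambda Jd-L}$.

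*Few tags lie in $W^*$.* Put $B=\lceil4JL\ln(|\Gamma|+1)\rceil$. Then $B\lesssim d\lesssim\sqrt{k_*}$, so $B\le k_*$.

Call $x$ *exceptional* if, for some $I$ with $|I|\le JL$, one of the following holds:

- $\mu(E_I)<e^{-B}$ and $x\in E_I$;
- $\mu(E_I)\ge e^{-B}$ and $x$ violates the bound in (S2).

The exceptional points have measure at most $(|\Gamma|+1)^{JL}e^{-B}$. Every other point of $E_{I_j}$ carries at most
$$M^*=12JBLM/k_*\lesssim d^2M/k_*$$
tags of type $i$ from $W^*$.

*The last factor of (10).* If $x$ carries more than $M^*$ such tags, replace this factor by zero. Otherwise list those tags in order. The list can be computed from $I_0,g_1,\dots,g_j$ without knowing $S$.

Choose each position in $\{1,\dots,\lfloor M^*\rfloor\}$ independently with probability $\theta$. Let $X(x)$ be the sum of $|x\cap S_g|$ over the tags $g\in\mathcal W$ at the chosen positions. The last factor of (10) is exactly the probability that $X(x)=0$.

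Put $\rho=\lceil e^2\theta M^*+L\rceil$. More than $\rho$ positions are chosen with probability at most $e^{-L}$, and we assign the value zero to those choices. For every other choice, $X$ takes values in $\{0,\dots,\sigma\rho\}$. It is a sum of indicators of the form "position $v$ holds tag $g$, and $e\in x$". So it has complexity $\lesssim1$ given $I_0,g_1,\dots,g_j$.

Apply the polynomial from (F2) to $X$, and average over the choices. The result takes values in $[0,1]$. At the non-exceptional points of $E_{I_j}$, it is within $2e^{-L}$ of the last factor of (10). By (S1), the degree is
$$O(\sqrt{\sigma\rho L})\lesssim\sqrt{\frac{\sigma d^4M}{tk_*}+\sigma d^2}\lesssim\sqrt{\frac{M\sigma t}{k_*}+\sigma t}\lesssim k_* .$$
The factor $h_{g_1}\cdots h_{g_j}$ is described by listing the sets $S_{g_v}$. This takes $\lesssim d\sigma\lesssim k_*$ bits. We have obtained a sum of the form (8).

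By (9), the new error is at most
$$3e^{\Lambda Jd-L}+e^{\Lambda Jd}(|\Gamma|+1)^{2JL}e^{-B}\le2\varepsilon_0 .$$
This completes the induction. By (9) again, the final sum has complexity $\lesssim k_*$. Its error is at most $(2J+1)\varepsilon_0\le n\varepsilon_0$. ∎

### Proof of Theorem 2

Run the dialogue of Lemma 2, and restart it in every cell where it fails. After $\lceil\log_2(1/\varepsilon_0)\rceil$ attempts, the failed cells have total measure at most $\varepsilon_0$. The transcript has $\lesssim k_*$ bits.

Set $\tilde G=0$ on failed and negligible cells. On a resolved cell, let $\tilde G$ be the product of the functions from Lemma 3, one for each wide list, and the function from Lemma 4.

The factors from Lemma 3 lie in $[0,1]$. So replacing the last factor by the exact no-hit indicator changes the product by at most $n\varepsilon_0$ in $L_1$. After this replacement, the product is at most $2n^2\varepsilon_0$ wherever $G=0$. Where $G=1$, each wide list contributes expected error at most $2n^2\varepsilon_0$. The total error is $\lesssim n^2\varepsilon_0$, and hence at most $\varepsilon$.

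Summing over transcripts gives complexity $\lesssim k_*$. Each program simulates Alice on $\Omega$ and carries out the constructions above. These consist of enumerations of at most $\exp(\Lambda^{O(1)}k_*)$ objects, averages over $\Omega$, sorting, rounding, and linear programs on rounded vectors. Each partition is produced by fewer than $m$ splits. All stored numbers are rational, with bit length polynomial in $m2^c$. So the running time is a fixed polynomial in $m2^c$. ∎

### Proof of Lemma 1

By the projection property, $\langle d_t,p_t-p\rangle\ge0$ for every $p\in\Delta$. Also $\langle\tilde u_t,d_t\rangle\ge0$. Writing $W_t$ for the current matrix, we get
$$\langle u_t,p_t-p_t^\theta\rangle\le\langle\tilde u_t,W_t\Phi_t-p_t^\theta\rangle .$$
The vector $\tilde u_t$ is either $u_t$ or an orthogonal projection of it, so $\|\tilde u_t\|\le\sqrt K$.

Apply Theorem 2 to each of the $K$ decision regions of $\theta$. This gives a matrix $W^*$ with
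$$\|W^*\|_F\le\sqrt K\,2^c,\qquad\sum_t\|W^*\Phi_t-p_t^\theta\|_1\le\frac{\varepsilon^2m}{2K}.$$
The standard bound for online gradient descent gives
$$\sum_t\langle\tilde u_t,(W_t-W^*)\Phi_t\rangle\le\frac{\|W^*\|_F^2}{2\eta}+\frac{\eta mKD}2\le K2^c\sqrt{Dm}\le\frac{\varepsilon^2m}2 .$$
The approximation error adds at most $\varepsilon^2m/(2\sqrt K)$. The remaining slack allows the step size and the iterates to be rounded to $O(\log m)$ bits. ∎

### Proof of Theorem 3

In the buffered model, the conditional mean of $u_t$ given the past is $\varepsilon v_t$. By Lemma 1, each block has
$$\mathbb E\sum_t\langle v_t,p_t-p_t^\theta\rangle\le\varepsilon m .$$
Forced offloading adds at most $\varepsilon$ per round, and the last block adds at most $m$.

In the stochastic model, the stored list with the new sample inserted is an i.i.d. list of length $m$, independent of $\tau$. The expected loss on the new sample therefore equals the average expected loss of Algorithm 1 on such a list. By Lemma 1, this exceeds the expected loss of any fixed $\theta$ by at most $\varepsilon^2$. The initial offloads add at most $m$.

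There are at most $Q^{K^2}$ policies. Hoeffding's maximal inequality gives
$$\mathbb E\min_\theta\hat L_T(\theta)\ge\min_\theta\mathbb E\hat L_T(\theta)-K\sqrt{T\ln Q},$$
which completes the regret bound. The running time follows from Theorem 2. ∎

### Proof of Theorem 1

Index the variables by $2,\dots,K$. Given an example $(x,\xi)$ with $\xi\in\{0,1\}$, let $f_b$ be proportional to $1+\mathbf 1[b\in x]$ for $b=1,\dots,K$. If $\xi=1$, the label is $1$. Otherwise it is uniform on $\{2,3\}$.

Given $S$, set $\theta_{01}=-1$. For $b\ge2$, set $\theta_{0b}=1$, and set $\theta_{1b}=0$ if $b\in S$ and $\theta_{1b}=1$ otherwise. This policy predicts class $1$ when $G_S(x)=1$, and offloads otherwise.

For any decision, let $h$ indicate that it predicts class $1$. Every other action has expected cost at least $1/2$ given $(x,\xi)$. So the expected cost of the decision is at least
$$\tfrac12+h\big(\tfrac12-\xi\big)=\tfrac12+\tfrac12\big(\mathbf 1[h\ne\xi]-\xi\big),$$
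with equality for the policies just described.

Simulate the given policy on $T$ examples, and output its rule for $h$ at a uniformly random round. The expected error of this rule exceeds that of the best $G_S$ by at most $2R_T/T\le2\varepsilon$. ∎

### Proof of Corollary 1

For part 1, combine Theorems 1 and 3 with $K=2n+1$, $Q=3$ and $T=\lceil m/\varepsilon+K^2/\varepsilon^2\rceil$. The resulting hypothesis has expected excess error $O(\varepsilon)$. Fixing its random choices makes it deterministic. Repeating $\mathrm{poly}(1/\varepsilon)$ times and validating on fresh examples gives excess error $O(\varepsilon)$ with high probability. Now rescale $\varepsilon$.

Part 2 follows the reduction of Kearns, Schapire and Sellie (1994). Fix any distribution, and let $\alpha$ be the probability that the formula is true. If $|\alpha-1/2|\ge1/(8s)$, a constant hypothesis has advantage at least $1/(8s)$. Otherwise some term is true with probability at least $\alpha/s$, so its error is at most
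$$\alpha(1-1/s)\le\tfrac12-\tfrac3{8s}.$$
Part 1 with $\varepsilon=1/(8s)$, together with the two constant hypotheses, therefore gives a weak learner with advantage $\Omega(1/s)$ under every distribution. Boosting (Schapire 1990) completes the proof. ∎
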